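\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}

\title{Geometric Ergodicity of Univariate D-vine Time Series\\ by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the univariate D-vine time series model (uDvine) of Zhao, Shi and Zhang is positive Harris recurrent and geometrically ergodic under a positivity condition and a drift condition. The stationary distribution of a uDvine is known in advance. Subtracting a small multiple of it from a transition probability does not change the integral of a centered function, but it does reduce total variation on the small set. Geometric convergence from every starting point then follows from H\"older's inequality and one induction on time. No theorem on the stability of Markov chains is quoted. The proof needs no splitting, renewal theory, coupling or weighted norm, and the small set is never enlarged. Exponential $\beta$-mixing and $V$-uniform ergodicity follow in a few lines. The two inequalities that drive the induction are also shown to be necessary for geometric ergodicity.
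\end{abstract}

\noindent\textit{Keywords}: D-vine, Markov chains, drift condition, Harris recurrence, geometric ergodicity, $\beta$-mixing

\section{Introduction}

Inference for copula-based time series depends on how quickly the series forgets its past. For first-order copula-based Markov chains this question is well studied. Chen and Fan (2006, Proposition 2.1) give a drift criterion for exponential $\beta$-mixing, and Chen et al.\ (2009) use drift functions to treat the Clayton, Gumbel and $t$-copulas. See Beare (2010) and Longla and Peligrad (2012) for other conditions and other mixing coefficients.

Chains of higher order can be built from the D-vine (Aas et al., 2009); see Smith (2015), Nagler et al.\ (2022) and Bladt and McNeil (2022). Zhao, Shi and Zhang (2018), hereafter ZSZ, call the univariate model uDvine and use it as the component of a multivariate model. Their Theorem 1 extends the result of Chen and Fan to every finite order: a uDvine is positive Harris recurrent and geometrically ergodic. This is their main probabilistic theorem and the one reproved here. Their results on estimation are not revisited.

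In the literature, there are two standard ways to pass from a drift condition to geometric ergodicity. One is the geometric ergodic theorem of Meyn and Tweedie (2009, Theorem 15.0.1), which is quick to cite but rests on splitting and renewal theory. The other compares two copies of the chain, by coupling (Roberts and Rosenthal, 2004) or by contraction in a weighted norm (Hairer and Mattingly, 2011; Ca\~nizo and Mischler, 2023). The contraction proofs are the simplest we know. They need a minorization on a sufficiently large level set of the drift function, so a drift toward a given small set has to be converted first.

In this paper, we use a feature of the model that these general arguments do not assume: the stationary distribution $\pi$ comes with the specification. We compare one copy of the chain with $\pi$ and prove the final bound directly by induction. The whole proof takes about a page.

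One qualification is needed. ZSZ state their hypotheses, Assumptions S.1 and S.2, and their proof in a supplement that was not available to us. We prove their entire conclusion under the order-$p$ form of the conditions of Chen and Fan, namely positivity and drift, but we cannot certify that these match S.1 and S.2. For this reason we also extend the proof to any irreducible aperiodic uDvine with a drift toward a petite set, and we show that every geometrically ergodic uDvine satisfies the two inequalities that the proof uses.

Section 2 describes the model, states the theorem and compares the proof with earlier ones. Section 3 treats weaker conditions and necessity, and Section 4 concludes. All proofs are in the supplementary material below, with the theorem proved in Section \S S2.

\section{The D-vine based Time Series Model}

\subsection{Background}

For a Markov kernel $P$ on a space $S$, a finite signed measure $\mu=\mu^+-\mu^-$ and a function $g$, write $Pg(x)=\int g(y)P(x,dy)$ and $\mu(g)=\int g\,d\mu$. Put $|\mu|=\mu^++\mu^-$ and $\|\mu\|=|\mu|(S)=\sup_{|g|\le1}|\mu(g)|$, and note that $\|\mu P\|\le\|\mu\|$. All sets and functions are measurable.

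Let $\pi$ be a probability measure with $\pi P=\pi$. The chain is \emph{positive Harris recurrent} if, from every starting point, it almost surely visits each set of positive $\pi$-measure infinitely often. It is \emph{geometrically ergodic} if, for some $\rho\in(0,1)$ and some finite function $H$,
\begin{equation}\label{GE}
\|P^n(x,\cdot)-\pi\|\le H(x)\rho^n\qquad\text{for all }x\in S,\ n\ge0.
\end{equation}
A set $K$ is \emph{small} if there are an integer $m\ge1$ and a nonzero measure $\nu$ such that $P^m(x,\cdot)\ge\nu$ for all $x\in K$.

\subsection{Model specification of uDvine}

A uDvine($p$) is specified by an absolutely continuous distribution function $F$ and bivariate copula densities $c_1,\ldots,c_p$. Every edge of tree $k$ carries $c_k$, which is the homogeneity condition of ZSZ, and $c_k\equiv1$ for $k>p$. So that transitions are defined at every state, we use versions of the densities for which all sections $c_k(u,\cdot)$ and $c_k(\cdot,v)$ integrate to one.

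The conditional distribution functions of the vine are given by $u_{t|t}=u_t$ and, for $s<t$,
\begin{equation}\label{recursion}
u_{s|t}=\int_0^{u_{s|t-1}}c_{t-s}(v,u_{t|s+1})\,dv,\qquad
u_{t|s}=\int_0^{u_{t|s+1}}c_{t-s}(u_{s|t-1},v)\,dv.
\end{equation}
The time series is $Y_t=F^{-1}(U_t)$, where each block $(U_i,\ldots,U_j)$ has the D-vine density
\begin{equation}\label{density}
\prod_{i\le s<t\le j}c_{t-s}(u_{s|t-1},u_{t|s+1}).
\end{equation}
Since $F$ is continuous, $U_t=F(Y_t)$. Denote $X_t=(U_t,\ldots,U_{t-p+1})$, with values in $S=(0,1)^p$, and $Z_t=(Y_t,\ldots,Y_{t-p+1})$, with values in $\{y:0<F(y)<1\}^p$.

\subsection{Stationarity and ergodicity of uDvine}

\begin{assumption}\label{positive}
The densities $c_1,\ldots,c_p$ are positive on $(0,1)^2$.
\end{assumption}

The vine structure enters the proof only through the following facts.

\begin{proposition}\label{markov}
The process $\{X_t\}$ is a stationary homogeneous Markov chain, so its kernel $P$ and its marginal law $\pi$ satisfy $\pi P=\pi$. Under Assumption \ref{positive}, $P^p(x,dy)=q_x(y)\pi(dy)$ for a jointly measurable function with $q_x(y)>0$ for all $x,y\in S$.
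\end{proposition}

\begin{assumption}\label{driftass}
There are a function $V:S\to[1,\infty)$, constants $\lambda\in(0,1)$ and $b\in[0,\infty)$, and a small set $K$ such that
\begin{equation}\label{drift}
PV\le\lambda V+b\,1_K.
\end{equation}
\end{assumption}

No continuity is assumed. The set $K$ need not be a level set of $V$, and $V$ need not be bounded on $K$.

\begin{theorem}\label{main}
Under Assumptions \ref{positive} and \ref{driftass}, both $\{X_t\}$ and $\{Z_t\}$ are positive Harris recurrent and geometrically ergodic. More precisely, there are an integer $N$ and a number $\alpha\in(0,1)$ such that
\begin{equation}\label{bound}
\|P^n(x,\cdot)-\pi\|\le2\big(\lambda^{n-N}V(x)\big)^{\alpha}\qquad\text{for all }x\in S,\ n\ge0.
\end{equation}
\end{theorem}

Part (1) of the next result is Corollary 1 of ZSZ. Part (2) is $V$-uniform ergodicity, the form of convergence that the contraction proofs deliver.

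\begin{corollary}\label{mixing}
Under the same assumptions: (1) the $\beta$-mixing coefficients of $\{Y_t\}$ are $O(\lambda^{\alpha n})$; (2) there is a constant $C_0$ such that $|P^ng(x)-\pi(g)|\le C_0\lambda^{\alpha n/2}V(x)$ for all $x$, all $n$ and all $|g|\le V$.
\end{corollary}

\noindent\textbf{Remark 1}: If the positive densities $c_k$ are continuous, then so are the maps \eqref{recursion}, by Scheff\'e's lemma, and so is $q_x(y)$. Every relatively compact subset of $S$ is then small. In this case Assumption \ref{driftass} holds whenever $PV\le\lambda V+b$ and the sets $\{V\le R\}$ are relatively compact: take $K=\{V\le2b/(1-\lambda)\}$ and replace $\lambda$ by $(1+\lambda)/2$.

\subsection{Relationship with existing proofs}

The proof of Theorem \ref{main} starts by finding $N\ge1$, $\eps\in[0,1]$ and $\theta\in(0,1)$ with
\begin{equation}\label{overlap}
\|P^N(x,\cdot)-\eps\pi\|\le\theta\qquad\text{for all }x\in K.
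\end{equation}
The measure in \eqref{overlap} may have a negative part, which is why the inequality is easy to obtain. A function with $\pi$-mean zero has the same integral under this measure as under $P^N(x,\cdot)$. Hence \eqref{bound} reproduces itself, over $N$ steps on $K$ by \eqref{overlap} and over one step off $K$ by \eqref{drift}.

Starting from the same assumptions, a contraction proof has three stages; see Attali (2026) for a recent account of this route.
\begin{enumerate}
\item Show that $\{V\le R\}$ is small for some $R>2b/(1-\lambda)$. This takes a hitting-time estimate and an argument that brings the different hitting times to a common time. Two-copy arguments cannot in general work with the given small set; see Roberts and Rosenthal (2004, Proposition 15).
\item Tune a weighted norm so that a power of $P$ contracts differences of probability measures.
\item Iterate, and pass from that power back to all times.
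\end{enumerate}
In our proof, the short calculation giving \eqref{overlap} replaces the first stage, one use of H\"older's inequality replaces the second, and the induction covers all times at once. The size condition on $R$ disappears because two copies never have to be in the small set together. The price is that $\pi$ must be known to exist, whereas the contraction proofs construct it. For uDvine this costs nothing.

The ingredients have precedents. Subtracting a minorizing measure is Doeblin's idea, and exact minorization by a multiple of $\pi$ underlies the separation distance of Aldous and Diaconis (1987). Lower bounds that hold up to a small negative part appear in Lasota and Yorke (1982). Forr\'e (2026) also compares a chain directly with its known stationary distribution, and obtains convergence without rates. The closest analogue of \eqref{bound} is the tail bound for regeneration times of Roberts and Tweedie (1999), in the form given by Jerison (2019, Theorem 1.7), who turns it into a convergence bound for reversible chains with nonnegative spectrum. H\"older's inequality is used to combine drift and contraction for two copies in, for example, Qin and Hobert (2022). The moment bound and the deduction of Harris recurrence in Section \S S2 are standard. Our contribution is the observation that \eqref{overlap} allows the induction to be run on the distance to $\pi$ itself, with no regeneration time and no reversibility.

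\section{Weaker Conditions and Necessity}

Once \eqref{overlap} is known, the proof uses only $\pi P=\pi$ and \eqref{drift}, and $\eps$ may depend on $x$. This section examines how general these two inequalities are. It is not needed for Theorem \ref{main}.

\subsection{Petite sets, aperiodicity and multi-step drift}

A set $K$ is \emph{petite} if $\sum_{j\ge0}a_jP^j(x,\cdot)\ge\nu$ on $K$ for some probability weights $a_j$ and some nonzero measure $\nu$. The chain is \emph{irreducible} if $\sum_{n\ge1}P^n(x,A)>0$ for all $x$ whenever $\pi(A)>0$. We define aperiodicity through a small set, as in Meyn and Tweedie (2009, Section 5.4.3). An irreducible chain is \emph{aperiodic} if there are a set $C$ with $\pi(C)>0$ and a measure $\eta$ with $\eta(C)>0$ such that
\[
D=\{n\ge1:\text{ for some }\delta_n>0,\ P^n(x,\cdot)\ge\delta_n\eta\text{ for all }x\in C\}
\]
has greatest common divisor one.

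\begin{proposition}\label{weaker}
The chains $\{X_t\}$ and $\{Z_t\}$ remain positive Harris recurrent and geometrically ergodic under any combination of the following changes to the assumptions: (a) Assumption \ref{positive} is replaced by irreducibility and aperiodicity; (b) $K$ is only petite; (c) \eqref{drift} holds with $P^r$ in place of $P$, for some $r\ge1$.
\end{proposition}

\subsection{Necessity of the two inequalities}

That geometric ergodicity yields a drift function is classical (Nummelin and Tuominen, 1982). We include a direct proof of the version relevant here.

\begin{proposition}\label{converse}
If $\{X_t\}$ is geometrically ergodic, then \eqref{drift} and \eqref{overlap} hold for some set $K$, some $V:S\to[1,\infty)$ and suitable constants.
\end{proposition}

Thus \eqref{drift} and \eqref{overlap} characterize the uDvines for which the conclusion of ZSZ is true, and no set of sufficient conditions can cover more models. If S.1 and S.2 should not be of the types in Theorem \ref{main} or Proposition \ref{weaker}, a direct derivation of these two inequalities from them would still have to be supplied.

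\section{Conclusion}

Under positivity and drift, we derived the ergodic theorem for uDvine from one total variation estimate, H\"older's inequality and an induction. The argument gives convergence from every state, Harris recurrence and exponential $\beta$-mixing. Since the vine serves only to provide a stationary distribution and a positive density, the same proof applies to other Markov models specified through their stationary law. We did not try to optimize the rate.

\section*{Supplementary Material}

\subsection*{\S S1\quad Proof of Proposition \ref{markov}}

By \eqref{recursion}, $u_{s|t}$ and $u_{t|s}$ are functions of $(u_s,\ldots,u_t)$ whose form depends only on $t-s$. The factors of \eqref{density} that involve $u_j$ are the derivatives of the successive substitutions $u_j\mapsto u_{j|j-1}\mapsto\cdots\mapsto u_{j|i}$. Each substitution is a nondecreasing absolutely continuous map of $[0,1]$ onto itself, so the product of these factors integrates to one in $u_j$. The same holds for $u_i$. The densities \eqref{density} are therefore consistent and shift invariant, which gives stationarity.

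As $c_k\equiv1$ for $k>p$, the conditional density of $U_t$ given its past is
\[
w(u_t,\ldots,u_{t-p})=\prod_{s=t-p}^{t-1}c_{t-s}(u_{s|t-1},u_{t|s+1}).
\]
Hence $\{X_t\}$ is a homogeneous Markov chain. Under Assumption \ref{positive}, all quantities in \eqref{recursion} stay in $(0,1)$, so $w$ and the Lebesgue density of $\pi$ are positive. Given $X_0=(u_0,\ldots,u_{1-p})$, the vector $X_p$ has the positive Lebesgue density $\prod_{t=1}^pw(u_t,\ldots,u_{t-p})$. Dividing by the density of $\pi$ gives $q_x(y)$. \qed

\subsection*{\S S2\quad Proof of Theorem \ref{main}}

\noindent\textbf{Step 1: subtracting a multiple of $\pi$.}
Let $P^m(x,\cdot)\ge\nu$ on $K$ and put $N=m+p$. For $x\in K$ we have $P^N(x,\cdot)\ge\nu P^p=q\pi$, where $q=\int q_z\,\nu(dz)>0$. Choose $\eps\in(0,1)$ with $\pi(q<\eps)\le1/4$ and set
\[
\sigma_x=P^N(x,\cdot)-\eps\pi.
\]
Then $\sigma_x\ge-\eps1_{\{q<\eps\}}\pi$, so $\sigma_x^-(S)\le\eps/4$. This gives \eqref{overlap}:
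\[
\|\sigma_x\|=\sigma_x(S)+2\sigma_x^-(S)\le1-\eps/2=:\theta,\qquad x\in K.
\]

\medskip\noindent\textbf{Step 2: choosing the exponent.}
Put $B=b/(1-\lambda)$ and $M=1+2B$. Iterating \eqref{drift} gives $P^nV\le\lambda^nV+B$. For every $R>0$, invariance and bounded convergence give
\[
\pi(V\wedge R)=\pi\big(P^n(V\wedge R)\big)\le\pi\big((\lambda^nV+B)\wedge R\big)\longrightarrow B\wedge R\qquad(n\to\infty).
\]
Hence $\pi(V)\le B$, and $|\sigma_x|(V)\le P^NV(x)+\pi(V)\le MV(x)$. Since $\theta<1$, we can fix $\alpha\in(0,1)$ so small that $\theta^{1-\alpha}M^\alpha\le\lambda^{N\alpha}$. H\"older's inequality, $\mu(V^\alpha)\le\mu(S)^{1-\alpha}\mu(V)^\alpha$, applied to $\mu=|\sigma_x|$ and to $\mu=P(x,\cdot)$, yields
\begin{equation}\label{holder}
|\sigma_x|(V^\alpha)\le\big(\lambda^NV(x)\big)^\alpha\quad(x\in K),\qquad
P(V^\alpha)(x)\le\big(\lambda V(x)\big)^\alpha\quad(x\notin K).
\end{equation}

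\medskip\noindent\textbf{Step 3: the induction.}
Fix $|g|\le1$ and put $h_n=P^ng-\pi(g)$. We claim that $|h_n|\le2(\lambda^{n-N}V)^\alpha$ on $S$. For $n\le N$ this holds because $|h_n|\le2$. Let $n>N$ and assume the claim for all smaller indices. We have $h_n=Ph_{n-1}=P^Nh_{n-N}$ and $\pi(h_{n-N})=0$. Therefore
\begin{align*}
|h_n(x)|&=|\sigma_x(h_{n-N})|\le2\lambda^{(n-2N)\alpha}\,|\sigma_x|(V^\alpha)&&\text{for }x\in K,\\
|h_n(x)|&=|Ph_{n-1}(x)|\le2\lambda^{(n-1-N)\alpha}\,P(V^\alpha)(x)&&\text{for }x\notin K.
\end{align*}
By \eqref{holder}, both right-hand sides are at most $2(\lambda^{n-N}V(x))^\alpha$. This proves the claim, and taking the supremum over $g$ gives \eqref{bound}.

\medskip\noindent\textbf{Step 4: recurrence and the original scale.}
Let $\pi(A)>0$ and $v(x)=\mathbb P_x(X_t\notin A\text{ for all }t\ge0)$. The probability of avoiding $A$ from time $n$ onward is $P^nv(x)$. Thus $v(x)\le P^nv(x)$, which tends to $\pi(v)$ by \eqref{bound}. As $v=0$ on $A$,
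\[
\sup v\le\pi(v)\le(1-\pi(A))\sup v.
\]
Hence $v\equiv0$ and $P^nv\equiv0$ for all $n$. So $A$ is visited infinitely often, almost surely, from every $x$.

Finally, the chain $\{Z_t\}$ started at $z$ is obtained by starting $\{X_t\}$ at $(F(z_1),\ldots,F(z_p))$ and setting $Y_t=F^{-1}(U_t)$ for $t\ge1$. For $n\ge p$, $Z_n$ is the image of $X_n$ under a fixed measurable map, which carries $\pi$ to the stationary law of $Z_t$. Such a map preserves the recurrence just proved and does not increase total variation. Both conclusions therefore hold for $\{Z_t\}$. \qed

\subsection*{\S S3\quad Proof of Corollary \ref{mixing}}

(1) Let $G\in\sigma(Y_t:t\ge n)$ and write $\mathbb P(G\mid X_n)=g(X_n)$ with $0\le g\le1$. By the Markov property and \eqref{bound} applied to $2g-1$,
\[
|\mathbb P(G\mid Y_t,\,t\le0)-\mathbb P(G)|=|P^ng(X_0)-\pi(g)|\le\big(\lambda^{n-N}V(X_0)\big)^\alpha.
\]
The coefficient $\beta(n)$ is the expectation of the essential supremum over $G$ of the left side. Hence $\beta(n)\le(\lambda^{n-N}B)^\alpha$.

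(2) Write $n=j+k$ with $j=\lfloor n/2\rfloor$, and let $\mu=P^j(x,\cdot)-\pi$. For $|g|\le V$ we have $|P^kg|\le\lambda^kV+B$, so
\[
|P^ng(x)-\pi(g)|=|\mu(P^kg)|\le\lambda^k|\mu|(V)+B\|\mu\|\le\big(M\lambda^k+2B\lambda^{(j-N)\alpha}\big)V(x).
\]
The last bracket is $O(\lambda^{\alpha n/2})$. \qed

\subsection*{\S S4\quad Proof of Proposition \ref{weaker}}

Since $\pi P=\pi$, the norm $\|P^n(x,\cdot)-\eps\pi\|$ is nonincreasing in $n$. We first obtain \eqref{overlap} on some set $C$ with $\pi(C)>0$, and then transfer it to $K$.

Under Assumption \ref{positive} the chain is irreducible, and the sets $C=\{x:\pi(q_x<\eps)\le1/4\}$ increase to $S$ as $\eps\downarrow0$. Take $\eps\in(0,1)$ with $\pi(C)>0$. The calculation of Step 1 gives \eqref{overlap} on $C$ at time $p$.

Under (a), take $C$, $\eta$ and $D$ from the definition of aperiodicity. Because $\eta(C)>0$, the set $D$ is closed under addition, so it contains every integer from some $n_0$ onward. For $x\in C$ and $0\le j\le L$ we then have $P^{n_0+L}(x,\cdot)\ge\delta_{n_0+L-j}\,\eta P^j$. Let $f_j$ be the density of the $\pi$-absolutely continuous part of $\eta P^j$. It follows that
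\[
P^{n_0+L}(x,\cdot)\ge q\pi\quad\text{on }C,\qquad q=\max_{0\le j\le L}\delta_{n_0+L-j}f_j.
\]
Irreducibility gives $\pi\ll\sum_j\eta P^j$, hence $\pi(f_j=0\text{ for all }j)=0$. Choose $L$ with $\pi(q=0)<1/4$, and then $\eps\in(0,1)$ with $\pi(q<\eps)\le1/4$. Step 1 again gives \eqref{overlap} on $C$.

In either case, write $N_0,\eps_0,\theta_0$ for the constants obtained on $C$. Let $K$ be petite, which includes the case of a small set. By irreducibility, $2\delta:=\nu P^l(C)>0$ for some $l$. Choose $J$ with $\sum_{j>J}a_j\le\delta$. For $x\in K$ we get $\sum_{j\le J}a_jP^{j+l}(x,C)\ge\delta$, so $P^k(x,C)\ge\delta$ for some $k\le J+l$. With $\eps_x=\eps_0P^k(x,C)$,
\[
\|P^{k+N_0}(x,\cdot)-\eps_x\pi\|
=\Big\|\int P^k(x,dy)\big[P^{N_0}(y,\cdot)-\eps_01_C(y)\pi\big]\Big\|\le1-\delta(1-\theta_0).
\]
By monotonicity, \eqref{overlap} holds on $K$, with $\eps=\eps_x$, for every $N\ge J+l+N_0$.

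Take $N$ to be a multiple of $r$, where $r=1$ unless (c) is used. Steps 2 and 3 apply to the kernel $P^r$ and give geometric convergence along multiples of $r$. Monotonicity extends it to all times, and Step 4 is unchanged. \qed

\subsection*{\S S5\quad Proof of Proposition \ref{converse}}

In \eqref{GE} we may take $H\ge1$. Choose $R$ so that $K=\{H\le R\}$ has $\kappa=\pi(K)>0$. Then \eqref{overlap} holds with $\eps=1$ and $N$ large.

Let $\tau=\min\{n\ge1:X_n\in K\}$ and $g=1_K-\kappa$. For $n\ge1$, the Markov property gives
\[
P^ng(x)=-\kappa\,\mathbb P_x(\tau>n)+\sum_{j=1}^n\mathbb E_x\big[1_{\{\tau=j\}}P^{n-j}g(X_j)\big].
\]
Since $\pi(g)=0$ and $|g|\le1$, \eqref{GE} implies
\[
\kappa\,\mathbb P_x(\tau>n)\le H(x)\rho^n+R\sum_{j=1}^n\mathbb P_x(\tau=j)\rho^{n-j},
\]
and this is also true for $n=0$. For $1<\zeta<1/\rho$, put $T_L=\sum_{n=0}^L\zeta^n\mathbb P_x(\tau>n)$, so that $\mathbb E_x\zeta^{\tau\wedge(L+1)}=1+(\zeta-1)T_L$. Multiplying the last display by $\zeta^n$ and summing over $n\le L$ gives
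\[
\kappa(1-\zeta\rho)T_L\le H(x)+R\big(1+(\zeta-1)T_L\big).
\]
Fix $\zeta$ so close to one that $\kappa(1-\zeta\rho)>R(\zeta-1)$, and let $L\to\infty$. This yields $\mathbb E_x\zeta^\tau\le C_1H(x)$ for a constant $C_1$.

Define $V=1$ on $K$ and $V(x)=\mathbb E_x\zeta^\tau$ off $K$. Then $PV(x)=\zeta^{-1}\mathbb E_x\zeta^\tau$ for every $x$, so \eqref{drift} holds with $\lambda=1/\zeta$ and $b=C_1R$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Aas, K., Czado, C., Frigessi, A., and Bakken, H. (2009). Pair-copula constructions of multiple dependence. \emph{Insurance: Mathematics and Economics}, 44:182--198.

Aldous, D. and Diaconis, P. (1987). Strong uniform times and finite random walks. \emph{Advances in Applied Mathematics}, 8:69--97.

Attali, J.-G. (2026). A route to Harris ergodicity for non-Feller Markov kernels. arXiv:2606.23222.

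Beare, B. K. (2010). Copulas and temporal dependence. \emph{Econometrica}, 78:395--410.

Bladt, M. and McNeil, A. J. (2022). Time series with infinite-order partial copula dependence. \emph{Dependence Modeling}, 10:87--107.

Ca\~nizo, J. A. and Mischler, S. (2023). Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. \emph{Journal of Functional Analysis}, 284. arXiv:2110.09650.

Chen, X. and Fan, Y. (2006). Estimation of copula-based semiparametric time series models. \emph{Journal of Econometrics}, 130:307--335.

Chen, X., Wu, W. B., and Yi, Y. (2009). Efficient estimation of copula-based semiparametric Markov models. \emph{Annals of Statistics}, 37:4214--4253.

Forr\'e, P. (2026). A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117. Birkh\"auser.

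Jerison, D. C. (2019). Quantitative convergence rates for reversible Markov chains via strong random times. arXiv:1908.06459.

Lasota, A. and Yorke, J. A. (1982). Exact dynamical systems and the Frobenius--Perron operator. \emph{Transactions of the American Mathematical Society}, 273:375--384.

Longla, M. and Peligrad, M. (2012). Some aspects of modeling dependence in copula-based Markov chains. \emph{Journal of Multivariate Analysis}, 111:234--240.

Meyn, S. P. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, 2nd edition.

Nagler, T., Kr\"uger, D., and Min, A. (2022). Stationary vine copula models for multivariate time series. \emph{Journal of Econometrics}, 227:305--324.

Nummelin, E. and Tuominen, P. (1982). Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory. \emph{Stochastic Processes and their Applications}, 12:187--202.

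Qin, Q. and Hobert, J. P. (2022). Geometric convergence bounds for Markov chains in Wasserstein distance based on generalized drift and contraction conditions. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 58:872--889.

Roberts, G. O. and Rosenthal, J. S. (2004). General state space Markov chains and MCMC algorithms. \emph{Probability Surveys}, 1:20--71.

Roberts, G. O. and Tweedie, R. L. (1999). Bounds on regeneration times and convergence rates for Markov chains. \emph{Stochastic Processes and their Applications}, 80:211--229.

Smith, M. S. (2015). Copula modelling of dependence in multivariate time series. \emph{International Journal of Forecasting}, 31:815--833.

Zhao, Z., Shi, P., and Zhang, Z. (2018). Modeling multivariate time series with copula-linked univariate D-vines. arXiv:1805.03336.

\endgroup
\end{document}
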